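\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Additive Error for Differentially Private $k$-Core Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala, Li and Liu~\cite{DLL23} showed that all core numbers of an $n$-vertex graph can be released with additive error $O(\log(n)/\eps)$ under $\eps$-(local) edge differential privacy. This order is now known to be necessary for pure privacy. We study the leading constant, and the error under approximate and concentrated privacy.

Our main result is a near-linear time $\eps$-edge differentially private algorithm with error $(3/2+o(1))\ln(n/\beta)/\eps$ and failure probability $\beta$. For constant $\beta$, we prove that $3/2$ is the optimal constant when parallel edges are allowed, and that no constant below $1$ is possible on simple graphs. With other noise distributions, the algorithm improves the error asymptotically. Under $(\eps,\delta)$-privacy with $\eps\le1$, its error is $O(\log(2/\delta)/\eps)$ with probability one, \emph{independently of $n$}. Under $\rho$-zero-concentrated privacy, its error is $O(\sqrt{\log(n)/\rho})$, which saves a factor of $\sqrt{\log n}$. We give lower bounds of the same order as our guarantees in both settings.

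In the local model, a different algorithm achieves pure privacy with error $(2+o(1))\ln(n/\beta)/\eps$. It also yields an improved low out-degree ordering.
\end{abstract}

\section{Introduction}

The core number of a vertex measures how deeply the vertex is embedded in a well-connected part of a graph. Core numbers are cheap to compute and are widely used to analyze social and contact networks. The edges of these networks are often sensitive, so one would like to publish core numbers under differential privacy~\cite{DMNS06}, with as little error as possible.

Dhulipala et al.~\cite{DLRSSY22} gave the first private algorithm, with multiplicative error $2+\eta$ and polylogarithmic additive error. Dhulipala, Li and Liu~\cite{DLL23} removed the multiplicative error. Their main theorem gives additive error $120\log(n)/\eps$ with probability $1-O(n^{-2})$, in both the central and local models; they did not optimize the constant. Henzinger, Sricharan and Zhu~\cite{HSZ24} proved a logarithmic lower bound, and the two works were later combined in~\cite{DHLLSZ25}. For pure privacy, therefore, only the constant in the worst-case error remains open. For approximate and concentrated privacy, we know of no published bound better than the one inherited from pure privacy.

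There is a reason why the existing approach does not benefit from these other notions. It runs a threshold test at each vertex throughout the peeling process, and its analysis protects the time at which each vertex is removed. Monitoring a threshold for $T$ steps requires error $\Omega(\log T)$ even under approximate privacy~\cite{CLNSS24}. Our central algorithm keeps the removal times secret. It perturbs each degree once, solves the perturbed problem exactly, and rounds the answer. We describe exactly which noise values at the endpoints of an edge lead to a given output, and all of our central privacy guarantees follow from this description.

\subsection{Our Contributions}

Let $G=(V,E)$ be a loopless undirected graph with $n\ge2$ vertices and $m$ edges. We allow parallel edges unless we say that the graph is simple, so our upper bounds include the simple graphs considered in~\cite{DLL23}. We write $d_S(v)$ for the number of edges from $v$ to $S$. Throughout, $\eps>0$ and $\beta\in(0,1/2]$.

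\begin{definition}
The \emph{core number} of $v$ is $k(v)=\max_{S\ni v}\min_{w\in S}d_S(w)$. Estimates $\hat k$ are \emph{$(1,\zeta)$-approximate core numbers} if $|\hat k(v)-k(v)|\le\zeta$ for all $v\in V$.
\end{definition}

Our main result covers both pure and approximate privacy.

\begin{theorem}\label{thm:main}
Let $\zeta=(\frac32\Lambda+2\sqrt\Lambda+1)/\eps$. There are $O(m+n\log n)$ time algorithms that output $(1,\zeta)$-approximate core numbers
\begin{enumerate}
\item[(a)] with probability at least $1-\beta$ under $\eps$-edge differential privacy, for $\Lambda=\ln(n/\beta)$;
\item[(b)] with probability $1$ under $(\eps,\delta)$-edge differential privacy, for $\delta>0$ and $\Lambda=\ln\big(1+\frac{e^\eps-1}{\delta}\big)$.
\end{enumerate}
\end{theorem}

Every $\eps$-private algorithm satisfies $(\eps^2/2)$-zero-concentrated differential privacy (zCDP)~\cite{BS16}. Our next result keeps the pure privacy and the asymptotic error of~\cite{DLL23}, and reduces the zCDP parameter by a factor of order $\log n$. Since zCDP parameters add under composition, $\Theta(\log n)$ decompositions can now be released within the zCDP budget previously used for one.

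\begin{theorem}\label{thm:zcdp}
Let $\Lambda=\ln(n/\beta)$ and $\eps\le\sqrt\Lambda$. There is an algorithm that is both $\eps$-edge differentially private and $O(\eps^2/\Lambda)$-zCDP, and outputs $(1,8\Lambda/\eps)$-approximate core numbers with probability at least $1-\beta$. In particular, for $\rho\in(0,1]$, error $O(\sqrt{\ln(n/\beta)/\rho})$ is achievable under $\rho$-zCDP.
\end{theorem}

We also obtain a small constant without a trusted curator.

\begin{theorem}\label{thm:local}
Let $\Lambda=\ln(n/\beta)$. There is an $\eps$-local edge differentially private algorithm that, with probability at least $1-\beta$, outputs $(1,\zeta)$-approximate core numbers for $\zeta=(2\Lambda+\frac32\ln(1+\Lambda)+7)/\eps$.
\end{theorem}

Our lower bounds hold in the central model, and hence also in the local model.

\begin{theorem}\label{thm:lower}
Let $n\ge48$. Suppose that an algorithm outputs $(1,\zeta)$-approximate core numbers with probability at least $1-\beta$ on every simple $n$-vertex graph.
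\begin{enumerate}
\item[(a)] If it is $(\eps,\delta)$-edge differentially private, then $\zeta\ge\min\{\frac n4-2,\frac{\Lambda-4}{\eps}-1\}$, where $\Lambda=\min\{\ln\frac n\beta,\ln(1+\frac{e^\eps-1}\delta)\}$. For $\delta=0$, this means $\Lambda=\ln\frac n\beta$.
\item[(b)] If it is $\rho$-zCDP, then $\zeta\ge\min\big\{\frac n4-2,\sqrt{\ln(n/(96\beta))/(4\rho)}-1\big\}$.
\item[(c)] If it is accurate and $(\eps,\delta)$-edge differentially private also on graphs with parallel edges, where $0\le\delta\le\eps\beta/n^2$, then $\zeta\ge(\frac32\ln n+\ln\frac1\beta-4)/\eps-1$.
\end{enumerate}
\end{theorem}

Fix $\eps$ and $\beta$. With parallel edges, the optimal central error under pure privacy is therefore $(3/2+o(1))\ln(n)/\eps$. With or without them, it is $\Theta(\ln(\min\{n,1/\delta\})/\eps)$ for all sufficiently small $\delta$, and $\Theta(\sqrt{\ln(n)/\rho})$ for $\ln(n)/n^2\le\rho\le1$.

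Some gaps remain. On simple graphs we only locate the optimal constant in $[1,3/2]$ centrally and in $[1,2]$ locally. Our asymptotic improvements are for the central model. Our local algorithm uses polynomially many rounds, more than that of~\cite{DLL23}.

\subsection{Related Work}

The closest works are~\cite{DLL23,HSZ24,DHLLSZ25}. They make the peeling algorithm of Matula and Beck~\cite{MB83} private using either a multidimensional sparse vector technique or continual counting. Our local algorithm follows the outline of~\cite{DLL23}, but replaces the noisy threshold tests by a stopping rule whose likelihood has a closed form. Removing vertices with probabilities exponential in their degrees goes back to Nguyen and Vullikanti~\cite{NV21}, who build on Gupta et al.~\cite{GLMRT10}.

Perturbing once per vertex and then solving exactly was used for private minimum $s$-$t$ cut by Dalirrooyfard, Mitrovi\'c and Nevmyvaka~\cite{DMN23}. Chandra et al.~\cite{CDFZ26} developed this into the shifting mechanism, and Fan and Zou~\cite{FZ26} applied it to densest subgraph. Those analyses compensate for an edge by translating the noise. For core numbers, the sets of noise values to be compared can have different volumes, so we also need a compression, whose cost is controlled by rounding. Our perturbed core numbers are generalized cores in the sense of~\cite{BZ02}. Our noise distributions are an asymmetric version of the truncated Laplace distribution~\cite{GDGK20} and Huber's distribution~\cite{Hub64}. Our lower bounds are packing arguments~\cite{HT10} that hide one vertex or one pair, in the spirit of~\cite{HSZ24,FZ26}.

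\section{Differential Privacy Background}

We recall the definitions and standard facts that we use; see~\cite{DR14,BS16} for proofs. Two graphs on $V$ are \emph{edge-neighboring} if one is obtained from the other by adding one edge. They are \emph{at distance $r$} if $r$ insertions or deletions turn one into the other.

\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-edge differentially private} if its output distributions $P,Q$ on any two edge-neighboring graphs satisfy $P(\mathcal E)\le e^\eps Q(\mathcal E)+\delta$ for every event $\mathcal E$. We omit $\delta$ when it is $0$. The algorithm is \emph{$\rho$-zCDP} if all such $P,Q$ satisfy $\E_P[(dP/dQ)^\lambda]\le e^{\rho\lambda(\lambda+1)}$ for every $\lambda>0$.
\end{definition}

Both notions are preserved by post-processing. Both inequalities are also preserved by mixing: for a given pair of graphs, it suffices to prove them after conditioning on coins whose distribution does not depend on the graph. For zCDP, this follows from the joint convexity of $(p,q)\mapsto p^{\lambda+1}q^{-\lambda}$.

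\begin{lemma}[Group privacy]\label{lem:group}
Let $P,Q$ be the output distributions on graphs at distance $r$. Under $(\eps,\delta)$-edge differential privacy, $P(\mathcal E)\le e^{\eps r}\big(Q(\mathcal E)+\frac{\delta}{e^\eps-1}\big)$ for every $\mathcal E$. Under $\rho$-zCDP, $\mathrm{KL}(P\|Q)\le\rho r^2$.
\end{lemma}

\subsection{Local Edge Differential Privacy}

We use the transcript-based definition of~\cite{DLL23}.

\begin{definition}
An \emph{$\eps$-local randomizer} is an $\eps$-edge differentially private algorithm applied to the adjacency list of one vertex. In each round of a \emph{protocol}, a curator uses the public transcript to select vertices and their randomizers, and the outputs are appended to the transcript. The protocol is \emph{$\eps$-local edge differentially private} if its full transcript is $\eps$-edge differentially private.
\end{definition}

\section{Shifting Technique for Rounded Core Numbers}

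For $z\in\R^V$ and a grid width $\Delta>0$, define the \emph{perturbed core number} and the \emph{level} of $v$ by
\[
k_z(v)=\max_{S\ni v}\min_{w\in S}\big(d_S(w)+z_w\big),\qquad \ell_{G,z}(v)=\lfloor k_z(v)/\Delta\rfloor .
\]
We first characterize the level function without reference to a peeling order.

\begin{lemma}\label{lem:levels}
Let $\ell:V\to\mathbb Z$, $L_i=\{w:\ell(w)=i\}$ and $V_i=\{w:\ell(w)\ge i\}$. Then $\ell_{G,z}=\ell$ if and only if, for every $i$,
\begin{enumerate}
\item[(A)] every $w\in L_i$ has $d_{V_i}(w)+z_w\ge i\Delta$, and
\item[(B)] every nonempty $X\subseteq L_i$ contains a vertex $w$ with $d_{X\cup V_{i+1}}(w)+z_w<(i+1)\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $S$ \emph{$i$-stable} if $d_S(w)+z_w\ge i\Delta$ for all $w\in S$. A union of $i$-stable sets is $i$-stable, and the largest $i$-stable set is $K_i=\{v:k_z(v)\ge i\Delta\}$. Thus $\ell_{G,z}=\ell$ exactly when $K_i=V_i$ for all $i$. In that case (A) holds. So does (B), since a violating $X$ would make $X\cup V_{i+1}$ an $(i+1)$-stable set.

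Conversely, assume (A) and (B). A vertex $w\in L_j$ with $j\ge i$ has $d_{V_i}(w)+z_w\ge d_{V_j}(w)+z_w\ge i\Delta$, so $V_i\subseteq K_i$. Suppose that $K_i$ is nonempty and that the minimum $j$ of $\ell$ on $K_i$ is less than $i$. Let $X=K_i\cap L_j$. Then $K_i\subseteq X\cup V_{j+1}$, so (B) gives $w\in K_i$ with $d_{K_i}(w)+z_w<(j+1)\Delta\le i\Delta$. This contradicts stability. Hence $K_i=V_i$.
\end{proof}

Now let $G'$ be $G$ with one more edge between $u$ and $v$, and fix $z_w$ for all $w\notin\{u,v\}$. For $\ell:V\to\mathbb Z$, let
\[
R_\ell=\{(z_u,z_v):\ell_{G,z}=\ell\},\qquad R'_\ell=\{(z_u,z_v):\ell_{G',z}=\ell\}.
\]
Each of these two families partitions $\R^2$. The next theorem compares them. One direction moves a single coordinate, while the other may move two. This asymmetry is the source of the constant $3/2$.

\begin{theorem}\label{thm:shift}
For every $\ell$, there are injective piecewise affine maps $\varphi:R_\ell\to R'_\ell$ and $\psi:R'_\ell\to R_\ell$ such that
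\begin{itemize}
\item $\varphi$ lowers one coordinate by $1$ and fixes the other;
\item $\psi$ raises each coordinate by an amount in $[0,1]$, and has Jacobian at least $(1+1/\Delta)^{-2}$.
\end{itemize}
Consequently, for every probability density $\mu$ on $\R^2$,
\begin{equation}\label{eq:shift}
\int_{R'_\ell}\mu\ \ge\ \int_{R_\ell}\mu\circ\varphi,\qquad\qquad
\int_{R_\ell}\mu\ \ge\ e^{-2/\Delta}\int_{R'_\ell}\mu\circ\psi .
\end{equation}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:levels}. The new edge affects only the inequalities with $w\in\{u,v\}$.

\emph{Case 1: $\ell(u)\ne\ell(v)$, say $\ell(u)<\ell(v)$.} Every inequality for $v$ counts edges into a set that excludes $u$. Every inequality for $u$ counts edges into a set that includes $v$. Hence $R'_\ell=R_\ell-(1,0)$. Let $\varphi$ be this translation and $\psi$ its inverse.

\emph{Case 2: $\ell(u)=\ell(v)=i$.} Call a nonempty $X\subseteq L_i$ \emph{unresolved} if no $w\in X\setminus\{u,v\}$ satisfies the inequality in (B). This property depends neither on the new edge nor on $(z_u,z_v)$. A union of unresolved sets is unresolved, because degrees grow with $X$.

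If a condition involving neither $z_u$ nor $z_v$ fails, then $R_\ell=R'_\ell=\emptyset$ and we are done. Otherwise, the remaining conditions are (A) for $u$ and $v$, and (B) for the unresolved sets meeting $\{u,v\}$. For $w\in\{u,v\}$, with degrees taken in $G$, put
\[
a_w=i\Delta-d_{V_i}(w),\qquad t_w(X)=(i+1)\Delta-d_{X\cup V_{i+1}}(w)\ \ge\ a_w+\Delta .
\]
Let $b_w$ be the minimum of $t_w(X)$ over unresolved $X$ with $X\cap\{u,v\}=\{w\}$, or $\infty$ if there is none. If some unresolved set contains both $u$ and $v$, there is a largest such set $X^*$, and we put $c_w=t_w(X^*)$. Since $t_w$ is nonincreasing in $X$, condition (B) for $X^*$ implies it for all such sets. If there is no such set, put $c_u=c_v=\infty$.

The new edge is counted in (A), and it is counted in (B) exactly when $X$ contains both endpoints. Therefore
\begin{align*}
R_\ell&=\big([a_u,b_u)\times[a_v,b_v)\big)\cap\{z_u<c_u\text{ or }z_v<c_v\},\\
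R'_\ell&=\big([a_u-1,b_u)\times[a_v-1,b_v)\big)\cap\{z_u<c_u-1\text{ or }z_v<c_v-1\},
\end{align*}
where $b_w,c_w\ge a_w+\Delta$.

If $c_u=c_v=\infty$, let $\varphi$ lower $z_u$. Otherwise, let $\varphi$ lower $z_u$ when $z_u-c_u\le z_v-c_v$, and lower $z_v$ when this fails. The lowered coordinate satisfied $z_w<c_w$, so the image lies in $R'_\ell$. After the move, $(z_u-c_u)-(z_v-c_v)$ is at most $-1$ on the first piece and greater than $1$ on the second. Hence $\varphi$ is injective.

Let $\psi$ act on each coordinate $z_w$ by the increasing affine bijection from $[a_w-1,a_w+\Delta)$ to $[a_w,a_w+\Delta)$, and by the identity on $[a_w+\Delta,\infty)$. This map is injective, raises $z_w$ by at most $1$, and has slope at least $\Delta/(\Delta+1)$. It preserves every inequality $z_w<t$ with $t\ge a_w+\Delta$, so it sends $R'_\ell$ into $R_\ell$.

In both cases, \eqref{eq:shift} follows by a change of variables and $1+1/\Delta\le e^{1/\Delta}$.
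\end{proof}

\section{Differentially Private $k$-Core Decomposition}

We first describe the algorithm for a general noise density. We then choose densities that give Theorems~\ref{thm:main} and~\ref{thm:zcdp}. Arithmetic on real numbers and sampling a noise value are taken to cost unit time.

\subsection{A Perturbed Version of the Classical Algorithm}

\begin{algorithm}[h]
\caption{Perturb, Peel and Round}\label{alg:central}
\textbf{Input:} Graph $G$, noise density $p$, grid width $\Delta$, interval $[-\tau_-,\tau_+]$.\\
\textbf{Output:} An estimate $\hat k(v)$ for each $v\in V$.\\
\begin{algorithmic}[1]
\STATE Draw $z_v\sim p$ independently for each $v\in V$; set $S\leftarrow V$ and $y\leftarrow-\infty$
\WHILE{$S\ne\emptyset$}
\STATE Choose $v\in S$ minimizing $d_S(v)+z_v$
\STATE $y\leftarrow\max\{y,\,d_S(v)+z_v\}$
\STATE $\hat k(v)\leftarrow\Delta\lfloor y/\Delta\rfloor+(\Delta+\tau_--\tau_+)/2$
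\STATE $S\leftarrow S\setminus\{v\}$
\ENDWHILE
\STATE Release $\hat k$ only
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
Algorithm~\ref{alg:central} runs in $O(m+n\log n)$ time, and its output is a post-processing of $\ell_{G,z}$. If every $z_v$ lies in $[-\tau_-,\tau_+]$, its error is at most $(\tau_-+\tau_++\Delta)/2$.
\end{lemma}
\begin{proof}
We claim that $y=k_z(v)$ when $v$ is removed. Every set $S$ seen so far contains $v$, so $y\le k_z(v)$. Conversely, let $C\ni v$ attain $k_z(v)$, and let $w$ be its first vertex to be removed. At that time $C\subseteq S$, so $y\ge d_C(w)+z_w\ge k_z(v)$ from then on. This proves the claim.

By definition, $k(v)+\min_wz_w\le k_z(v)\le k(v)+\max_wz_w$. Thus $\Delta\ell_{G,z}(v)-k(v)\in[-\tau_--\Delta,\tau_+]$, and Line~5 centers this interval. The running time follows by storing the values $d_S(v)+z_v$ in a Fibonacci heap.
\end{proof}

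\subsection{Pure and Approximate Privacy}

Given $\Lambda$ as in Theorem~\ref{thm:main}, we use the parameters
\[
\gamma=\frac{\eps\sqrt\Lambda}{2(\sqrt\Lambda+1)},\qquad
\Delta=\frac{2(\sqrt\Lambda+1)}{\eps},\qquad
\tau_-=\frac\Lambda\eps,\qquad \tau_+=\frac\Lambda\gamma .
\]
They satisfy $2\gamma+2/\Delta=\eps$. Let $f(x)=\min\{e^{\eps x},e^{-\gamma x}\}$. In part (a), $p$ is proportional to $f$ on $\R$. In part (b), it is proportional to $f$ on $[-\tau_-,\tau_+]$ and is zero elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with privacy. Let $G'$ be $G$ with an extra edge $uv$, and condition on the noise outside $\{u,v\}$. Let $\mu$ denote both the density $p(z_u)p(z_v)$ and its measure. We use the bounds
\begin{equation}\label{eq:slopes}
f(x-1)\ge e^{-\eps}f(x),\qquad f(x+t)\ge e^{-\gamma}f(x)\quad(0\le t\le1).
\end{equation}
In part (a), \eqref{eq:shift} and \eqref{eq:slopes} give $\mu(R'_\ell)\ge e^{-\eps}\mu(R_\ell)$ and $\mu(R_\ell)\ge e^{-2/\Delta-2\gamma}\mu(R'_\ell)=e^{-\eps}\mu(R'_\ell)$. This is $\eps$-privacy.

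In part (b), the same pointwise bounds hold unless a move leaves the support. Let $B_-$ be the set where some coordinate lies in $[-\tau_-,-\tau_-+1)$, and $B_+$ the set where some coordinate lies in $(\tau_+-1,\tau_+]$. Then
\[
\mu(R_\ell\setminus B_-)\le e^\eps\mu(R'_\ell),\qquad \mu(R'_\ell\setminus B_+)\le e^\eps\mu(R_\ell).
\]
After summing over the $\ell$ in any event, it remains to show that $\mu(B_\pm)\le\delta$. The normalizer of $p$ is $Z=(1-e^{-\Lambda})(1/\eps+1/\gamma)$, and $\delta=(e^\eps-1)/(e^\Lambda-1)$. Since $\gamma\le\eps/2$,
\[
\mu(B_-)\le\frac{2e^{-\Lambda}(e^\eps-1)}{\eps Z}\le\frac23\,\delta,\qquad
\mu(B_+)\le\frac{2e^{-\Lambda}(e^\gamma-1)}{\gamma Z}\le\frac{e^{2\gamma}-1}{e^\Lambda-1}\le\delta .
\]

We turn to utility. In part (a), each $z_v$ falls outside $[-\tau_-,\tau_+]$ with probability $e^{-\Lambda}=\beta/n$. In part (b), it never does. By a union bound and Lemma~\ref{lem:peel}, with the stated probability the error is at most
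\[
\frac{\Lambda+2\sqrt\Lambda(\sqrt\Lambda+1)+2(\sqrt\Lambda+1)}{2\eps}=\frac{\frac32\Lambda+2\sqrt\Lambda+1}{\eps}.\qedhere
\]
\end{proof}

\subsection{Concentrated Privacy}

Here $\Lambda=\ln(n/\beta)>1$. We use noise with a Gaussian center and exponential tails. Let
\[
U(y)=\begin{cases}y^2/2,&|y|\le\sqrt\Lambda,\\ \sqrt\Lambda\,|y|-\Lambda/2,&|y|>\sqrt\Lambda,\end{cases}
\qquad \sigma=\Delta=\frac{4\sqrt\Lambda}\eps,\qquad \tau_-=\tau_+=\frac32\sigma\sqrt\Lambda .
\]
Set $z_v=\sigma Y_v$, where $Y_v$ has density proportional to $e^{-U}$. Note that $\sigma\ge4$ and $|U'|\le\sqrt\Lambda$. Since $U'$ is $1$-Lipschitz,
\begin{equation}\label{eq:smooth}
U(y+t)\le U(y)+tU'(y)+t^2/2\qquad\text{for all }y,t\in\R.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
Condition on the noise outside the endpoints $u,v$ of the extra edge. Let $P,Q$ be the resulting distributions of the level function $\ell$ on the two graphs, in either order.

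\emph{Pure privacy.} Moving two coordinates by at most $1$ changes the log-density by at most $2\sqrt\Lambda/\sigma=\eps/2$. Also $2/\Delta\le\eps/2$. Thus \eqref{eq:shift} gives $\eps$-privacy. In particular, $P$ and $Q$ have the same support.

\emph{Concentrated privacy.} Let $W=3+|U'(Y_u)|+|U'(Y_v)|$. By \eqref{eq:smooth}, $e^{-U(y-t)}\ge e^{-U(y)+tU'(y)-t^2/2}$. Integrating over $y$ gives $\E e^{tU'(Y_u)}\le e^{t^2/2}$ for all real $t$. Hence
\begin{equation}\label{eq:mgf}
\E e^{tW}\le4e^{3t+t^2}\qquad(t\ge0).
\end{equation}
By \eqref{eq:smooth} again, each of $\varphi$ and $\psi$ lowers the log-density by at most $(W-3)/\sigma+1/\sigma^2\le(W-2)/\sigma$. So \eqref{eq:shift} gives $Q(\ell)\ge P(\ell)\,\E_P[e^{-W/\sigma}\mid\ell]$, where $\E_P$ refers to the execution whose output law is $P$. The same holds with $P$ and $Q$ exchanged. For $X=\ln(P(\ell)/Q(\ell))$, Jensen's inequality yields
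\[
X\le\E_P[W\mid\ell]/\sigma,\qquad -X\le\E_Q[W\mid\ell]/\sigma .
\]
A second application shows that every convex nondecreasing $F$ satisfies
\begin{equation}\label{eq:convex}
\E_PF(X)\le\E F(W/\sigma),\qquad \E_QF(-X)\le\E F(W/\sigma).
\end{equation}

If $\lambda>\sigma$, then \eqref{eq:mgf} and \eqref{eq:convex} give $\E_Pe^{\lambda X}\le e^{6\lambda^2/\sigma^2}$. Suppose instead that $0<\lambda\le\sigma$. The function $\chi(x)=e^{\lambda x}-1+\lambda(e^{-x}-1)$ has $\chi(0)=\chi'(0)=0$ and $\chi''(x)=\lambda^2e^{\lambda x}+\lambda e^{-x}$. Therefore $\chi(x)\le\frac12\lambda(\lambda+1)x^2\max\{e^{\lambda x},e^{-x}\}$. Since $e^{-X}P=Q$,
\begin{align*}
\E_Pe^{\lambda X}-1=\E_P\chi(X)
&\le\tfrac12\lambda(\lambda+1)\big(\E_P[X^2e^{\lambda X}\mathbf 1_{X\ge0}]+\E_Q[X^2\mathbf 1_{X<0}]\big)\\
&\le\lambda(\lambda+1)\,\E[W^2e^W]/\sigma^2 ,
\end{align*}
where the last step uses \eqref{eq:convex}. By \eqref{eq:mgf}, $\E[W^2e^W]\le\E e^{2W}\le4e^{10}$. Both ranges of $\lambda$ thus satisfy the zCDP inequality with $\rho=4e^{10}/\sigma^2=O(\eps^2/\Lambda)$.

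\emph{Utility.} As $U(y)\le y^2/2$, we have $\int e^{-U}\ge\sqrt{2\pi}$. Thus $\Pr[|Y_v|>\frac32\sqrt\Lambda]\le2e^{-\Lambda}/\sqrt{2\pi\Lambda}\le\beta/n$. By Lemma~\ref{lem:peel}, with probability at least $1-\beta$ the error is at most $(6\Lambda+2\sqrt\Lambda)/\eps\le8\Lambda/\eps$. For the last claim of the theorem, take $\eps$ to be a small constant times $\sqrt{\rho\Lambda}$.
\end{proof}

\section{Locally Private $k$-Core Decomposition}

In the local model, removal times are public, so we choose their distribution directly. The curator sweeps repeatedly over the remaining vertices and polls one vertex per round. A vertex accumulates load at a rate that grows with time and falls with its degree. Let
\[
\Lambda=\ln(n/\beta),\qquad \Gamma=3\Lambda+3\ln(1+\Lambda)+13,\qquad h(x)=\frac{\min\{e^x,e^{x/3}\}}{4n}.
\]

\begin{algorithm}[h]
\caption{$\eps$-Local Edge Differentially Private $k$-Core Decomposition}\label{alg:local}
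\textbf{Input:} Graph $G$, privacy parameter $\eps$, failure probability $\beta$.\\
\textbf{Output:} An estimate $\hat k(v)$ for each $v\in V$.\\
\begin{algorithmic}[1]
\STATE $S\leftarrow V$, $t\leftarrow0$, and $H_{v,-1}\leftarrow0$ for all $v$
\WHILE{$S\ne\emptyset$}
\FOR{$v\in S$, one at a time in a fixed public order}
\STATE Node $v$ computes $x_{v,t}\leftarrow t/n-\eps\,d_S(v)$ and $H_{v,t}\leftarrow H_{v,t-1}+h(x_{v,t})$
\STATE Node $v$ announces ``leave'' with probability $h(x_{v,t})/(1+H_{v,t})$, and ``stay'' otherwise
\STATE If $v$ leaves, the curator sets $t_v\leftarrow t$ and $S\leftarrow S\setminus\{v\}$
\ENDFOR
\STATE $t\leftarrow t+1$
\ENDWHILE
\STATE Return $\hat k(v)=\big(t_v/n-(\Gamma-\Lambda)/2\big)/\eps$ for all $v$
\end{algorithmic}
\end{algorithm}

A vertex can recompute its load $H_{v,t}$ from its adjacency list and the transcript, so it needs no hidden state. Its probability of staying at poll $t$ is $(1+H_{v,t-1})/(1+H_{v,t})$. These probabilities telescope and the loads diverge, so every vertex leaves almost surely. Since $S$ only shrinks, we also have $x_{v,t+1}\ge x_{v,t}+1/n$.

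\begin{lemma}\label{lem:load}
Let $x_0,\dots,x_t$ satisfy $x_{j+1}\ge x_j+1/n$.
\begin{enumerate}
\item[(a)] For $y\le0$, we have $\sum_{j:x_j\le y}h(x_j)\le e^y/2$.
\item[(b)] Lowering an initial segment of the sequence by $\eps$ multiplies $1+\sum_jh(x_j)$ by a factor in $[e^{-\eps/3},1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (a) is at most $e^y/(4n(1-e^{-1/n}))\le e^y/2$.

For (b), lower the segment by $\theta\in[0,\eps]$, which preserves the spacing condition. Write the resulting quantity as $F(\theta)=1+H^-+H^+$, where $H^-$ collects the terms with negative argument and $H^+$ the rest. Part (a) gives $H^-\le1/2$. The function $F$ is continuous and, except at finitely many points,
\[
0\le-F'(\theta)\le H^-+H^+/3\le F(\theta)/3 .
\]
Integrating proves the claim.
\end{proof}

\begin{theorem}\label{thm:local-privacy}
Algorithm~\ref{alg:local} is $\eps$-local edge differentially private.
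\end{theorem}
\begin{proof}
Fix a transcript. Adding an edge at $v$ lowers $x_{v,t}$ by $\eps$ exactly at the polls made while the other endpoint is in $S$. These polls form an initial segment. Also, $h(x-\eps)/h(x)\in[e^{-\eps},e^{-\eps/3}]$ for every $x$. By Lemma~\ref{lem:load}(b), the probability of either answer at a single poll changes by a factor in $[e^{-\eps},e^{\eps/3}]$. So each poll is an $\eps$-local randomizer.

By telescoping, the probability of the whole transcript is
\[
\prod_{w\in V}\frac{h(x_{w,t_w})}{(1+H_{w,t_w-1})(1+H_{w,t_w})}.
\]
Add an edge $uv$, where $u$ leaves before $v$ in this transcript. Only the factors for $u$ and $v$ change. By Lemma~\ref{lem:load}(b), their four denominator terms together multiply the probability by a factor in $[1,e^{4\eps/3}]$. The numerator for $u$ is multiplied by a factor in $[e^{-\eps},e^{-\eps/3}]$, because $v\in S$ when $u$ leaves. The numerator for $v$ is unchanged, because $u\notin S$ when $v$ leaves. The total factor lies in $[e^{-\eps},e^\eps]$.
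\end{proof}

\begin{theorem}\label{thm:local-utility}
Let $\mathrm{out}(v)$ be the value of $d_S(v)$ when $v$ leaves. With probability at least $1-\beta$, every $v$ satisfies
\[
\eps\max\{k(v),\mathrm{out}(v)\}-\Lambda\ \le\ t_v/n\ \le\ \eps k(v)+\Gamma .
\]
\end{theorem}
\begin{proof}
Draw independent budgets $B_v$ with $\Pr[B_v>y]=1/(1+y)$ for $y\ge0$, and let $v$ leave at its first poll with $H_{v,t}\ge B_v$. The conditional probabilities of leaving are those of the algorithm, so we may analyze this process instead.

Let $Q=8e^\Lambda(1+\Lambda)$. The probability that some $B_v$ is at most $e^{-\Lambda}/2$ is at most $\beta/2$. Moreover, $\E\min\{B_v,Q\}=\ln(1+Q)\le4(1+\Lambda)$. If $\sum_vB_v>Q$, then $\sum_v\min\{B_v,Q\}\ge Q$. By Markov's inequality, this has probability at most $4n(1+\Lambda)/Q=\beta/2$. We assume from now on that $\min_vB_v>e^{-\Lambda}/2$ and $\sum_vB_v\le Q$.

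For the lower bound, Lemma~\ref{lem:load}(a) shows that no vertex leaves at a poll with $x_{v,t}\le-\Lambda$. Hence $\eps\,\mathrm{out}(v)\le t_v/n+\Lambda$. Let $C\ni v$ have minimum induced degree $k(v)$, and let $u$ be its first vertex to leave. Then $\eps k(v)\le\eps\,\mathrm{out}(u)\le t_u/n+\Lambda\le t_v/n+\Lambda$.

For the upper bound, let $y=3\ln(4Q)$, so that $h(y)=Q/n$. Let $t^*=\lceil n(\eps k(v)+y)\rceil$, and consider a sweep $t$ with $t^*\le t\le t_v$. At its start, $S$ contains $v$, so some $w\in S$ has $d_S(w)\le k(v)$. Charge the sweep to $w$. At its poll in this sweep, $w$ has $x_{w,t}\ge y$ and gains load at least $Q/n$. Thus $w$ is charged at most $nB_w/Q+1$ times in total, and there are at most $2n$ such sweeps. It follows that $t_v\le t^*+2n-1$, and so $t_v/n\le\eps k(v)+y+2\le\eps k(v)+\Gamma$.
\end{proof}

On this event, the output has error at most $(\Gamma+\Lambda)/(2\eps)$. Together with Theorem~\ref{thm:local-privacy}, this proves Theorem~\ref{thm:local}. On the same event, the protocol ends within $O(n^2(\eps\max_vk(v)+\Lambda))$ rounds.

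\section{Lower Bounds}

We call an algorithm \emph{accurate} on a class of graphs if, on each of them, it outputs $(1,\zeta)$-approximate core numbers with probability at least $1-\beta$.

\subsection{Simple Graphs}

\begin{lemma}\label{lem:test}
Suppose that an algorithm is accurate on simple graphs and that $\zeta\le n/4-2$. Let $r=\lfloor\zeta\rfloor+1$. There are two simple graphs at distance $r$, with output distributions $P,Q$, and an event $\mathcal E$ such that $P(\mathcal E)\ge1/4$ and $Q(\mathcal E)\le6\beta/n$.
\end{lemma}
\begin{proof}
Form a clique on $2r+1$ vertices, and call the other $N\ge n/2$ vertices \emph{tests}. Join test $i$ to the first $x_i$ clique vertices, where the $x_i$ are independent and uniform in $\{0,r,2r\}$. Then $k(i)=x_i$.

Let $\mathcal E_i^+$ be the event that $\hat k(i)\ge r$ and that $|\hat k(j)-x_j|\le\zeta$ for all tests $j\ne i$. Define $\mathcal E_i^-$ in the same way with $\hat k(i)<r$. If $x_i=0$ and $\mathcal E_i^+$ occurs, or $x_i=2r$ and $\mathcal E_i^-$ occurs, then $i$ is the only test with error above $\zeta$. These failures are disjoint, so
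\[
\sum_i\tfrac13\big(\Pr[\mathcal E_i^+\mid x_i=0]+\Pr[\mathcal E_i^-\mid x_i=2r]\big)\le\beta .
\]
By averaging, we can fix $i$ and $(x_j)_{j\ne i}$ so that both conditional probabilities are at most $3\beta/N\le6\beta/n$. When $x_i=r$, accuracy gives $\Pr[\mathcal E_i^+\cup\mathcal E_i^-]\ge1/2$. So one of the two events has probability at least $1/4$ on this graph, which is at distance $r$ from both of the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
We may assume $\zeta\le n/4-2$. Apply Lemmas~\ref{lem:test} and~\ref{lem:group}, and note that $\zeta\ge r-1$. In part (a),
\[
\frac14\le e^{\eps r}\Big(\frac{6\beta}n+\frac\delta{e^\eps-1}\Big)\le\frac{7e^{\eps r}}{e^\Lambda-1}.
\]
Thus $e^\Lambda\le29e^{\eps r}$, and $r\ge(\Lambda-4)/\eps$. In part (b), the data processing inequality gives
\[
\rho r^2\ge\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln\frac1{Q(\mathcal E)}-\ln2\ge\frac14\ln\frac n{96\beta}.\qedhere
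\]
\end{proof}

\subsection{Graphs with Parallel Edges}

Our last bound uses the same asymmetry as Theorem~\ref{thm:shift}. A pair can be dropped from a matching in about $n$ ways, but added in about $n^2$ ways.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $g=\lfloor2\zeta\rfloor+1$, and say that an output \emph{marks} $v$ if $\hat k(v)>\zeta$. A successful output marks every vertex of core number $g$ and no vertex of core number $0$.

Choose a uniformly random matching $M$ of $N=\lceil n/4\rceil$ pairs, and a uniformly random pair $\pi\in M$. For $t\in\{0,\dots,g\}$, let $G_t$ have $t$ parallel edges on $\pi$, $g$ parallel edges on each other pair of $M$, and no other edges. Write $\Pr_t$ for probability over $(M,\pi)$ and the execution on $G_t$. Let $\mathcal E$ be the event that the marked vertices outside $\pi$ are exactly those covered by $M\setminus\{\pi\}$. Then $\Pr_t[\mathcal E]\ge1/2$ for every $t$. Split $\mathcal E$ into $\mathcal E^+$, where both vertices of $\pi$ are marked, and $\mathcal E^-=\mathcal E\setminus\mathcal E^+$.

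On $G_0$, condition on $M\setminus\{\pi\}$ and on the output. The pair $\pi$ is still uniform among $\binom{n-2N+2}{2}\ge n^2/16$ pairs. The event $\mathcal E^+$ holds for at most one of them, and only if the output is unsuccessful. Thus $\Pr_0[\mathcal E^+]\le16\beta/n^2$.

On $G_g$, condition on $M$ and on the output. The pair $\pi$ is still uniform in $M$. The event $\mathcal E^-$ holds for at most one choice, and only if the output is unsuccessful. Thus $\Pr_g[\mathcal E^-]\le4\beta/n$.

Apply Lemma~\ref{lem:group} for each fixed $(M,\pi)$ and average. Since $\delta/(e^\eps-1)\le\beta/n^2$, every $t$ satisfies
\[
\frac12\le{\Pr}_t[\mathcal E^+]+{\Pr}_t[\mathcal E^-]\le\frac{17\beta}{n^2}e^{\eps t}+\frac{5\beta}ne^{\eps(g-t)} .
\]
Let $A=\ln(n^2/(68\beta))$ and $B=\ln(n/(20\beta))$, both of which are positive. For each $t$, either $\eps t\ge A$ or $\eps(g-t)\ge B$. Taking $t=g$ shows that $\eps g\ge A$. We may therefore take $t=\lceil A/\eps\rceil-1$, which gives $g\ge(A+B)/\eps-1$. Finally,
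\[
\zeta\ge\frac{g-1}2\ge\frac{A+B}{2\eps}-1\ge\frac{\frac32\ln n+\ln\frac1\beta-4}{\eps}-1.\qedhere
\]
\end{proof}

\section{A Related Problem: Low Out-Degree Ordering}

Given an ordering of $V$, orient each edge towards its later endpoint. The smallest achievable maximum out-degree is the degeneracy $\max_vk(v)$, and the private algorithm of~\cite{DLL23} comes within $O(\log(n)/\eps)$ of it. Our local algorithm gives the following explicit bound.

\begin{theorem}
Let $\Lambda=\ln(n/\beta)$. There is an $\eps$-local edge differentially private algorithm that outputs an ordering in which, with probability at least $1-\beta$, every vertex $v$ has out-degree at most $k(v)+(4\Lambda+3\ln(1+\Lambda)+13)/\eps$.
\end{theorem}
\begin{proof}
Output the order in which vertices leave in Algorithm~\ref{alg:local}. This is a function of the transcript, so it is private by Theorem~\ref{thm:local-privacy}. The out-degree of $v$ is $\mathrm{out}(v)$, which is at most $k(v)+(\Gamma+\Lambda)/\eps$ by Theorem~\ref{thm:local-utility}.
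\end{proof}

\end{document}
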